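\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\title{Multi Timescale Stochastic Approximation with Momentum:\\ Stability Conditions Suffice for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for $N$-timescale stochastic approximation rest on two groups of hypotheses. The first concerns the mean field at infinity and keeps the iterates bounded. The second asks that $N$ nested ordinary differential equations (ODEs) have globally asymptotically stable equilibria, which excludes most nonconvex problems. We show that momentum makes the second group unnecessary. For each $N$ we construct one random schedule of step-sizes and scalar momentum coefficients, drawn without reference to the problem or the data. Under it, the $N$-timescale recursion with Nesterov momentum converges almost surely to a zero of every Lipschitz mean field that satisfies the stability conditions of Deb, Ganesh and Bhatnagar and has nondegenerate zeros. This holds in every dimension and from every initial point, with error $O(t^{-1/2}\log^5t)$. The ODEs may have cycles or chaotic attractors, and all their equilibria may be unstable. The momentum has to be negative at times, and we prove that this cannot be avoided. We apply the result to linear SARSA at an arbitrary softmax temperature and to constrained actor--critic methods. The theorem is asymptotic: it covers Brouwer fixed point problems, so the transient can be extremely long.
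\end{abstract}

\section{Introduction}

Stochastic approximation (SA) \cite{RM} seeks a zero of a map $h:\R^d\to\R^d$ from noisy evaluations. In its $N$-timescale form the unknown is split as $x=(x^{(1)},\dots,x^{(N)})$, and one iterates
\begin{equation}\label{plain}
x^{(j)}_{t+1}=x^{(j)}_t+\alpha^{(j)}_t\big(h^{(j)}(x_t)+M^{(j)}_{t+1}\big),\qquad 1\le j\le N,
\end{equation}
where $M_{t+1}$ is noise and $\alpha^{(j+1)}_t/\alpha^{(j)}_t\to0$. Actor--critic methods have this form with $N=2$, and their constrained versions with $N=3$.

The analysis of \eqref{plain} has two parts. Boundedness of the iterates is obtained from conditions on the scaling limit of $h$ at infinity. These are due to Borkar and Meyn \cite{BM} for $N=1$, to Lakshminarayanan and Bhatnagar \cite{LB} for $N=2$, and to Deb, Ganesh and Bhatnagar \cite{DGB} for all $N$. In \cite{DGB} they are called the \textbf{B}-assumptions. Convergence is then obtained, following \cite{Borkar}, from the \textbf{C}-assumptions: the ODE of each component has a globally asymptotically stable equilibrium when the slower components are frozen and the faster ones are at equilibrium. Later work has added Markov noise for $N=2$ \cite{MCLZ}, and rates for general $N$ under nested strong monotonicity \cite{ZD,HWML}.

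The two groups differ greatly in strength. The \textbf{B}-assumptions survive the addition of any bounded Lipschitz map to $h$, and can often be enforced by regularization. The \textbf{C}-assumptions prescribe the whole phase portrait. Without them, the iterates are only known to approach a chain transitive set, even for $N=1$ \cite{Benaim}, and noise keeps them away from unstable zeros \cite{Pemantle}. Several reinforcement learning algorithms are in this position. For linear SARSA and for linear Q-learning with suitable exploration, there are results on boundedness and on existence of solutions, but no general convergence theorem \cite{dFVR,ZTL,Meyn}.

Deb, Ganesh and Bhatnagar also study momentum. They treat it as one more timescale and show, for gradient TD methods, that it preserves convergence. We ask whether it can \emph{produce} convergence when only the \textbf{B}-assumptions hold.

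The answer is yes, provided that the zeros of $h$ are nondegenerate. Moreover, one schedule of coefficients serves all such problems, and its step-sizes satisfy the conditions of \cite{DGB}. The algorithm stores two consecutive iterates and forms linear combinations with preassigned weights. It never computes a norm, compares two points or tests whether it has succeeded.

\paragraph{Related work.}
Stochastic Newton--Raphson methods \cite{Ruppert} change the dynamics through a matrix gain, but the Newton flow can stop where the Jacobian is singular. Devraj, Bu\v{s}i\'c and Meyn \cite{DBM} relate such gains to momentum, with an analysis for stable linear models. Negative momentum \cite{Gidel,SWA} and negative step-sizes \cite{SA} give convergence in bilinear and convex--concave games. Toonsi and Shamma \cite{TS} show that auxiliary states tuned to a game can stabilize a mixed equilibrium locally, and that no fixed linear dynamics of this kind works for all games. We know of no earlier result giving global convergence of a momentum recursion for fields that are unrestricted on a bounded region, apart from nondegeneracy of their zeros.

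The proof borrows three ideas. Signed averages of iterates, with a polynomial that is small on a known spectral set, are the semi-iterative methods of linear algebra \cite{ENV}. Random search followed by retention of a good candidate is used for learning in games \cite{FY,GL}, where retention is decided by an explicit test. Computing an intermediate quantity, using it, and then undoing the computation is Bennett's device from reversible computing \cite{Bennett}; a related cancellation of forward and backward steps drives \cite{SA}. The main new difficulty is that the same operations must contract near an unknown unstable zero and at infinity, where the field is nonlinear and only the timescale structure provides stability.

Section~\ref{sec:ass} gives the assumptions and Section~\ref{sec:main} the results, with a sketch of the argument. Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:app} treats the applications, and Section~\ref{sec:conc} lists open questions.

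\section{Notations and Assumptions}\label{sec:ass}

Let $\R^d=\R^{d_1}\times\dots\times\R^{d_N}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $x^{(>i)}=(x^{(i+1)},\dots,x^{(N)})$. The zero set of $h$ is $Z$, and $\Delta(x)$ is the distance from $x$ to $Z$. We study \eqref{plain} with Nesterov momentum:
\begin{equation}\label{rec}
y_t=x_t+\eta_t(x_t-x_{t-1}),\qquad
x^{(j)}_{t+1}=y^{(j)}_t+\alpha^{(j)}_t\big(h^{(j)}(y_t)+M^{(j)}_{t+1}\big),\quad 1\le j\le N,
\end{equation}
started from a given point $x_{-1}=x_0$.

A \emph{schedule} is a sequence $(\alpha^{(1)}_t,\dots,\alpha^{(N)}_t,\eta_t)_{t\ge0}$ of real coefficients. Ours is a concatenation of finite segments, some of which are selected by a uniform draw from a finite list. Each draw is independent of everything that precedes it. The $\sigma$-field $\F_t$ is generated by $M_1,\dots,M_t$ and the draws made up to time $t$. The coefficients at time $t$ are $\F_t$-measurable.

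\begin{itemize}
\item[\textbf{(A:1)}] $h$ is Lipschitz.
\item[\textbf{(A:2)}] $\E[M_{t+1}\mid\F_t]=0$ and $\E[|M_{t+1}|^2\mid\F_t]\le K(1+|y_t|^2)$ for some constant $K$.
\item[\textbf{(A:3)}] For each $j$, $\alpha^{(j)}_t>0$, $\sum_t\alpha^{(j)}_t=\infty$ and $\sum_t(\alpha^{(j)}_t)^2<\infty$. For $j<N$, $\alpha^{(j+1)}_t/\alpha^{(j)}_t\to0$.
\end{itemize}

\subsection{Conditions at Infinity}

We state the \textbf{B}-assumptions of \cite{DGB} recursively. They define maps $\Lambda_i$ that complete $x^{(>i)}$ to a point of $\R^d$. The map $\Lambda_0$ is the identity.

\begin{itemize}
\item[\textbf{(B.N.i)}] As $c\to\infty$, $c^{-1}h^{(i)}(c\Lambda_{i-1}(u,w))$ converges uniformly on compact sets to a limit $h^{(i)}_\infty(u,w)$, where $u\in\R^{d_i}$ and $w\in\R^{d_{i+1}+\dots+d_N}$. For each $w$, the ODE $\dot u=h^{(i)}_\infty(u,w)$ has a globally asymptotically stable equilibrium $\lambda^{(i)}_\infty(w)$. The map $\lambda^{(i)}_\infty$ is Lipschitz and vanishes at $0$. We then put $\Lambda_i(w)=\Lambda_{i-1}(\lambda^{(i)}_\infty(w),w)$.
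\end{itemize}
For $i=N$ there is no $w$, the equilibrium is the origin, and $\Lambda_N=0$.

We use these conditions only through a consequence for the noiseless recursion with constant steps. Put
\[
D_\varepsilon=\operatorname{diag}(\varepsilon I_{d_1},\varepsilon^2I_{d_2},\dots,\varepsilon^NI_{d_N}),\qquad \Psi_\varepsilon(x)=x+D_\varepsilon h(x),
\]
and let $\Psi^n_\varepsilon$ denote the $n$-fold iterate.
\begin{itemize}
\item[\textbf{(S)}] There are $C,c>0$ such that $|\Psi_\varepsilon^n(x)|\le C\big(e^{-c\varepsilon^Nn}|x|+1\big)$ for all $x$, all $n\ge0$ and all sufficiently small $\varepsilon>0$.
\end{itemize}

\subsection{Condition at the Zeros}

In place of the \textbf{C}-assumptions we need only the following local condition.
\begin{itemize}
\item[\textbf{(R)}] For each $z\in Z$ there are an invertible matrix $A_z$ and $\beta>0$ such that $h(x)=A_z(x-z)+O(|x-z|^{1+\beta})$ as $x\to z$.
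\end{itemize}
The eigenvalues of $A_z$ may be any nonzero complex numbers. The condition is generic in the following sense. Suppose that $h$ is Lipschitz and is $C^2$ off a closed null set. The image of that set is null, and so is the set of critical values, by Sard's theorem. Hence $h+w$ satisfies \textbf{(R)} for almost every constant $w\in\R^d$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
For each $N\ge1$ there is a random schedule with the following properties. Every realization satisfies \textbf{(A:3)}, $|\eta_t|\le2$ and $\limsup_t|\eta_t|\le1$. For all dimensions $d_1,\dots,d_N$, all $x_0$, and all $h$ and noise satisfying \textbf{(A:1)}, \textbf{(A:2)}, \textbf{(B.N.i)}$_{1\le i\le N}$ and \textbf{(R)}, the recursion \eqref{rec} converges almost surely to a random point $z\in Z$, and
\begin{equation}\label{rate}
|x_t-z|=O\big(t^{-1/2}\log^5t\big)\qquad\text{a.s.}
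\end{equation}
\end{theorem}

The exponent $1/2$ is optimal, since for $h(x)=z-x$ the task is to estimate a mean. Theorem~\ref{thm:main} is the combination of the next two results.

\begin{theorem}\label{thm:conv}
Theorem~\ref{thm:main} holds with \textbf{(S)} in place of \textbf{(B.N.i)}$_{1\le i\le N}$.
\end{theorem}

\begin{theorem}\label{thm:stab}
Assumptions \textbf{(A:1)} and \textbf{(B.N.i)}$_{1\le i\le N}$ imply \textbf{(S)}.
\end{theorem}

The last result shows that the conclusion is out of reach both for \eqref{plain} and for momentum of the usual sign.

\begin{theorem}\label{thm:neg}
For each $N$ there is a problem satisfying the hypotheses of Theorem~\ref{thm:main} with the following property. Under every schedule that is independent of the noise and has $\alpha^{(j)}_t\ge0$, $\eta_t\ge0$ and $\sup_t\eta_t<\infty$, the probability that \eqref{rec} converges to a zero is $0$.
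\end{theorem}

\begin{remark}
The constant in \eqref{rate} is random and depends on the problem, and we give no useful bound on it. The hypotheses allow $h(x)=F(x)-x$ for any bounded Lipschitz $F$ with nondegenerate fixed points. Approximating a Brouwer fixed point takes exponentially many evaluations in the worst case, even for adaptive and randomized algorithms \cite{HPV,Bab}. Our schedule is also not explicit, since it relies on compactness and on Runge's theorem.
\end{remark}

\subsection{Applications of the General Theory}

\begin{enumerate}
\item \textbf{Linear SARSA.} The standard convergence theorem requires the policy to depend weakly on the parameter \cite{MMR}. Otherwise the iterates may chatter in a bounded region \cite{ZTL}. With our schedule they converge to a fixed point, at every softmax temperature and for almost every reward function (Theorem~\ref{thm:sarsa}).

\item \textbf{Constrained actor--critic.} The \textbf{C}-assumptions would require a globally attracting actor parameter for each value of the multipliers. Assuming only nondegeneracy, we obtain convergence of the critic, the policy and the multipliers (Theorem~\ref{thm:box}).
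\end{enumerate}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\begin{enumerate}
\item \textbf{Momentum supplies memory.} The difference $x_t-x_{t-1}$ can be modified while the iterate keeps returning to the same base point. By storing intermediate results at very different magnitudes, this one vector can carry out any explicit Runge--Kutta scheme, with any number of stages (Lemma~\ref{lem:sim}).

\item \textbf{One average contracts in two places.} Consider $L=\sum_nc_n\Psi_\varepsilon^n$, where $p(\omega)=\sum_nc_n\omega^n$ has $p(1)=1$. Near a zero, $L$ acts as $p(I+D_\varepsilon A_z)$. At infinity, \textbf{(S)} bounds its gain by a multiple of $\sum_n|c_n|\rho^n$ for some $\rho<1$. Both are small if $p$ is small away from the point $1$ and from a line. A randomly placed line is unlikely to meet the spectrum (Lemma~\ref{lem:lock}).

\item \textbf{A zero is always within reach.} The points that Runge--Kutta schemes can reach from $x$ form an affine subspace invariant under $\Psi_\varepsilon$. By \textbf{(S)} it contains a zero. Compactness gives a finite list of schemes, one of which comes close to a zero (Lemma~\ref{lem:search}).

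\item \textbf{No test is needed.} We alternate a random scheme from this list with repeated applications of $L$. After a failed guess, $L$ returns the iterate to a fixed ball. After a successful guess, $L$ brings it so close to a zero that later guesses, whose displacements are bounded by a multiple of $|h|$, cannot dislodge it.
\end{enumerate}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Showing Convergence under (S) (Theorem~\ref{thm:conv})}

Let $f$ stand for an unspecified vector field. \emph{Increments} are formal expressions defined by induction on depth. The increment of depth zero is $0$. If $w_1,\dots,w_q$ are increments of depth at most $\ell$ and $c_1,\dots,c_q\in\R$, then
\[
w(x)=\sum_{i=1}^qc_i\,f\big(x+w_i(x)\big)
\]
is an increment of depth at most $\ell+1$. A \emph{program} is an expression $P(x)=x+w(x)$, that is, an explicit Runge--Kutta scheme. The same program can be evaluated for any $f$ in any dimension. The following facts hold by induction on depth.
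\begin{itemize}
\item Compositions of programs are programs. So are linear combinations with coefficients summing to one.
\item For each program there is $G$ such that, for every $1$-Lipschitz $f$, the map $P$ is $G$-Lipschitz and $|P(x)-x|\le G|f(x)|$. In particular, $P$ fixes the zeros of $f$.
\item $P(x)$ is jointly continuous in $x$ and $f$, for locally uniform convergence of continuous fields.
\end{itemize}

\subsubsection*{Executing a program by momentum}

\begin{lemma}\label{lem:sim}
Let $P$ be a program and $0<\delta<1$. There is $C\ge1$ such that, for every integer $n\ge C$, there is a deterministic sequence $(a_t,\eta_t)_{0\le t<T}$ with
\[
n\le T\le Cn,\qquad 0<a_t\le 1/n,\qquad \sum_ta_t\ge1/\delta,\qquad \eta_0=0,\qquad |\eta_t|\le1+\delta,
\]
and with the following property. Let $f$ be $1$-Lipschitz, in any dimension, and let
\[
x_0=x,\qquad y_t=x_t+\eta_t(x_t-x_{t-1}),\qquad x_{t+1}=y_t+a_t\big(f(y_t)+\xi_{t+1}\big),
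\]
where $\E[\xi_{t+1}\mid\F_t]=0$ and $\E[|\xi_{t+1}|^2\mid\F_t]\le1+|y_t|^2$. Then there is a random variable $\Xi\ge0$ with
\[
|x_T-P(x)|\le\delta|f(x)|+\Xi,\qquad \max_{0\le t\le T}|x_t-x|\le C|f(x)|+\Xi,\qquad
\E[\Xi^2\mid\F_0]\le\frac Cn\big(1+|x|+|f(x)|\big)^2.
\]
\end{lemma}

\begin{proof}
We allow $a_t=0$ until the last step of the proof. No constant depends on $n$, $f$, $x$ or the dimension.

\emph{Step 1: two operations.} Suppose that $x_t=x$, and call $v=x_t-x_{t-1}$ the register. The two steps $(a,\eta)=(0,-c),(0,-1)$ visit $x-cv$ and return to $x$ with register $cv$. We call this a \emph{scaling} by $c$. A scaling by any real number is a finite succession of scalings with $|c|\le1+\delta$.

The two steps $(a,1),(0,-1)$, followed by a scaling by $-1$, return to $x$ with register
\[
v+a\big(f(x+v)+\xi\big).
\]
For $0<s\le1$, a \emph{run of duration $s$} consists of $n$ repetitions of this operation with $a=s/n$. During scalings and runs, every iterate is $x$ or $x\pm v$ for some value $v$ taken by the register.

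Fix a finite list of scalings and runs. Let $\zeta$ be the largest value of $n^{-1}|\xi'_1+\dots+\xi'_i|$, over all runs and all $i\le n$, where $\xi'_1,\dots,\xi'_n$ are the noise terms used in the run. If $v_0,\dots,v_n$ are the registers in a run, Gronwall's inequality gives $|v_i-v_0|\le3s(|f(x+v_0)|+\zeta)$. Consequently
\begin{equation}\label{run}
|v_n-v_0-sf(x+v_0)|\le3s^2|f(x+v_0)|+4s\zeta .
\end{equation}
Also, $|f(x+v_0)|\le|f(x)|+|v_0|$. Hence, throughout a fixed list started with register $v$, the register is bounded by a constant times $|v|+|f(x)|+\zeta$.

\emph{Step 2: adding an increment to the register.} We claim that for every increment $w$ and every $\vartheta>0$ there are a list and a constant $C'$ such that the list takes any register $v$ to a register $v'$ with
\begin{equation}\label{add}
|v'-v-w(x)|\le\vartheta\big(|v|+|f(x)|\big)+C'\zeta .
\end{equation}
We use induction on depth. For $w=0$ take the empty list. Since $|w(x)|\le G|f(x)|$, a sum is handled by concatenating lists with smaller tolerances. It remains to treat $w(x)=cf(x+u(x))$, where $c\ne0$ and the claim is known for $u$ and $-u$.

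For a small $s>0$, perform the five operations below. In the right column $V=|v|+|f(x)|$ and $u=u(x)$. The constants in $O(\cdot)$ depend only on $c$ and on the expression $u$. Those in $O_s(\cdot)$ may also depend on $s$.
\[
\begin{array}{ll}
\text{operation}&\text{register afterwards}\\[2pt]\hline\\[-9pt]
\text{scale by }s/c&(s/c)v\\
\text{add }u\text{ with tolerance }s^2&(s/c)v+u+O(s^2V)+O_s(\zeta)\\
\text{run for duration }s&(s/c)v+u+sf(x+u)+O(s^2V)+O_s(\zeta)\\
\text{add }-u\text{ with tolerance }s^2&(s/c)v+sf(x+u)+O(s^2V)+O_s(\zeta)\\
\text{scale by }c/s&v+cf(x+u)+O(sV)+O_s(\zeta)
\end{array}
\]
The third line follows from \eqref{run}, because the run starts within $O(sV)+O_s(\zeta)$ of $u$. Taking $s$ small proves \eqref{add}.

\emph{Step 3: the sequence.} Write $P(x)=x+w(x)$. Scale by $0$, make $\lceil1/\delta\rceil$ runs of duration one, and scale by $0$ again. These runs serve only to make $\sum_ta_t\ge1/\delta$. Then add $w$ with tolerance $\delta$, and finish with the step $(0,1)$, which moves from $x$ to $x+v'$. The length lies between $n$ and a constant times $n$. The two pathwise estimates of the lemma hold with a constant multiple of $\zeta$ in place of $\Xi$, for any values of the noise.

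\emph{Step 4: positive steps and the moment bound.} Replace each $a_t=0$ by a number $\tau\in(0,1/n]$. From now on $x_t,y_t,\xi_t$ refer to this modified recursion. Feed the same values $\xi_t$ to the sequence of Step 3, and let $\zeta'$ be the largest distance between the two trajectories. As $f$ is $1$-Lipschitz and the coefficients are bounded,
\[
\zeta'\le\tau H\sum_{t<T}\big(|f(y_t)|+|\xi_{t+1}|\big),
\]
where $H$ depends only on $T$. Choose $\tau$ with $\tau HT\le1/n$. The pathwise estimates now hold with $\Xi=C_1(\zeta+\zeta')$, for a constant $C_1$. Since $\eta_0=0$, they also give
\[
Y:=\max_t|y_t-x|\le C_2\big(|f(x)|+\Xi\big).
\]
Let $\|\cdot\|_2$ be the $L^2$ norm conditional on $\F_0$. It is finite for all these variables, because there are finitely many steps and growth is linear. Doob's inequality, applied to each of the fixed number of runs, and the choice of $\tau$ give
\[
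\|\Xi\|_2\le C_3n^{-1/2}\big(1+|x|+|f(x)|+\|Y\|_2\big).
\]
Substitute the bound on $Y$. For $n\ge4C_2^2C_3^2$ the resulting multiple of $\|\Xi\|_2$ can be absorbed on the left, which proves the moment bound.
\end{proof}

\subsubsection*{Two families of programs}

For an integer $k>N$ put
\[
\kappa=k^{-N-1},\qquad\rho=1-\kappa,\qquad f=D_{1/k}h,\qquad\Psi=\Psi_{1/k}=\mathrm{id}+f .
\]
Programs associated with $k$ are evaluated for this $f$. Let $\cH_k$ consist of the $k$-Lipschitz fields $h$, with any component dimensions satisfying $d\le k$, such that
\begin{equation}\label{Hk}
|\Psi^n(x)|\le k(\rho^n|x|+1)\qquad\text{for all }x\text{ and }n\ge0 .
\end{equation}
For such fields $f$ is $1$-Lipschitz, $|f(0)|\le k$, and all zeros lie in the ball of radius $k$. By the Arzel\`a--Ascoli theorem, $\cH_k$ is compact under locally uniform convergence. Let $\cH^*_k$ consist of those $h\in\cH_k$ that satisfy \textbf{(R)} and, for all $z\in Z$ and all $x$,
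\begin{equation}\label{Hstar}
\|A_z^{-1}\|\le k,\qquad|h(x)-A_z(x-z)|\le k|x-z|^{1+1/k},\qquad\Delta(x)\le k|h(x)| .
\end{equation}

\begin{lemma}\label{lem:search}
Every $h\in\cH_k$ has a zero. For all $B,\vartheta>0$ there is a finite set $\cW$ of programs such that, for every $h\in\cH_k$ and $|x|\le B$, some $W\in\cW$ satisfies $|h(W(x))|<\vartheta$.
\end{lemma}

\begin{proof}
We use the following case of Browder's fixed point theorem \cite{Browder}. Let $\Psi$ be a continuous self-map of a finite-dimensional affine space. Let $S_0$ be nonempty, compact and convex, and let $S_1$ be bounded, open and convex. If $\Psi^n(S_0)\subset S_1$ for all $n\ge0$ and $\Psi^n(S_1)\subset S_0$ for all large $n$, then $\Psi$ has a fixed point.

Fix $h$ and $x$. The values $w(x)$ of all increments form a linear subspace $U$, and $f(x+u)\in U$ for $u\in U$. Thus $\Psi$ maps $x+U$ into itself. Put $B_0=2k+|x|$. Let $S_0$ and $S_1$ be the intersections of $x+U$ with the closed ball of radius $B_0$ and the open ball of radius $k(B_0+1)+1$ about the origin. By \eqref{Hk}, Browder's theorem applies. Hence $h(W(x))=0$ for some program $W$.

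By continuity, the same program achieves $|h(W(x))|<\vartheta$ on a neighbourhood of the pair $(h,x)$. Finitely many such neighbourhoods cover the compact set of pairs.
\end{proof}

\begin{lemma}\label{lem:lock}
For each $k>N$ there are programs $L_1,\dots,L_{k^2}$ and constants $R\ge1$ and $0<r\le1$ such that:
\begin{enumerate}
\item[(i)] for every $h\in\cH_k$, every $i$ and every $x$, $\ \Delta(L_i(x))\le\frac14\Delta(x)+R$;
\item[(ii)] for every $h\in\cH_k^*$ and $z\in Z$, all but at most $d$ indices $i$ satisfy
\[
|L_i(x)-z|\le\tfrac14|x-z|\qquad\text{whenever }|x-z|\le r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, put $\sigma_i=1+i\kappa/(4k^2)$, and let
\[
\Omega_i=\{\omega\in\mathbb C:\ |\omega-1|>\kappa/4,\ \operatorname{Re}\omega\ne\sigma_i\}.
\]
The omitted line meets the omitted disc, so the complement of $\Omega_i$ in the Riemann sphere is connected. By Runge's theorem \cite[Theorem 13.9]{Rudin}, every holomorphic function on such an open set is a locally uniform limit of polynomials. Take polynomials $q_\ell\to1/(\omega-1)$ on $\Omega_i$. Averaging $q_\ell(\omega)$ with $\overline{q_\ell(\bar\omega)}$ makes the coefficients real. Then
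\[
p_\ell(\omega)=1-(\omega-1)q_\ell(\omega)=\sum_nc_{\ell,n}\omega^n
\]
satisfies $p_\ell(1)=1$ and tends to zero locally uniformly on $\Omega_i$. We draw two consequences.

First, the circle $|\omega|=1-\kappa/2$ lies in $\Omega_i$ and its radius exceeds $\rho$. Cauchy's estimates therefore give $\sum_n|c_{\ell,n}|\rho^n\to0$.

Second, let $\mathcal E_i$ be the set of real square matrices $E$ of order at most $k$, with $\|E-I\|\le1$, all of whose eigenvalues satisfy
\[
|\omega-1|\ge\kappa,\qquad|\operatorname{Re}\omega-\sigma_i|\ge\kappa/(10k^2).
\]
This set is compact, and the spectra of its members lie in one compact subset of $\Omega_i$. Fix a cycle in $\Omega_i$ surrounding that subset. The resolvents $(\omega I-E)^{-1}$ are bounded on the cycle, uniformly in $E\in\mathcal E_i$. By Cauchy's formula, $p_\ell(E)\to0$ uniformly on $\mathcal E_i$.

We can thus choose a real polynomial $p(\omega)=\sum_nc_n\omega^n$ with
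\[
p(1)=1,\qquad k\sum_n|c_n|\rho^n\le\tfrac14,\qquad\sup_{E\in\mathcal E_i}\|p(E)\|\le\tfrac18 .
\]
Then $L_i=\sum_nc_n\Psi^n$ is a program. By \eqref{Hk}, $|L_i(x)|\le\frac14|x|+k\sum_n|c_n|$. Since $Z$ is nonempty and lies in the ball of radius $k$, the quantities $\Delta(x)$ and $|x|$ differ by at most $k$. This proves (i).

For (ii), let $E=I+D_{1/k}A_z$. Then $\|E-I\|\le1$ and $\|(E-I)^{-1}\|\le1/\kappa$, so its eigenvalues satisfy $|\omega-1|\ge\kappa$. Each eigenvalue is within $\kappa/(10k^2)$ of at most one of the lines $\operatorname{Re}\omega=\sigma_i$. Hence $E\in\mathcal E_i$ for all but at most $d$ indices. By \eqref{Hstar} and induction on $n$,
\[
\Psi^n(x)-z=E^n(x-z)+O(|x-z|^{1+1/k}),
\]
with a constant depending only on $n$ and $k$. As $\sum_nc_n=1$, we get $L_i(x)-z=p(E)(x-z)+O(|x-z|^{1+1/k})$. So (ii) holds for an $r$ depending only on $k$ and $N$.
\end{proof}

\subsubsection*{The schedule}

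The schedule proceeds in stages $k=N+1,N+2,\dots$. For each $k$, fix the following objects in order. None of them depends on the problem.
\begin{enumerate}
\item[\textbf{(D1)}] Take $L_{k,i}$, $R_k$ and $r_k$ from Lemma~\ref{lem:lock}. Enlarge the $R_k$ so that they increase to infinity.
\item[\textbf{(D2)}] Take $\cW_k$ from Lemma~\ref{lem:search}, with $B=10R_k+k$ and $\vartheta=r_k/(4k)$. By \eqref{Hstar}, if $h\in\cH_k^*$ and $\Delta(x)\le10R_k$, then $\Delta(W(x))\le r_k/4$ for some $W\in\cW_k$.
\item[\textbf{(D3)}] Let $G_k\ge1$ be a Lipschitz constant for all programs in $\cW_k$ and all $1$-Lipschitz $f$. Choose positive integers $m_k,\nu_k$ with $2^{m_k}\ge8G_k$ and $(1-1/|\cW_k|)^{\nu_k}\le k^{-2}$.
\item[\textbf{(D4)}] Put $\delta_k=r_k/(100k^NR_kG_k)$. Let $C_k$ be the largest constant given by Lemma~\ref{lem:sim} for $\delta=\delta_k$ and the programs in (D1) and (D2).
\end{enumerate}
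Put $e_b=b^22^{-b/2}$. Choose integers $b_k$ inductively, so large that
\begin{equation}\label{bk}
b_k\ge\max\{C_k,\,6(4G_k)^{\nu_k}\},\qquad be_b\le\delta_k\ \text{ for all }b\ge b_k,\qquad b_{k+1}\ge2\big(b_k+\nu_k(m_k+1)\big).
\end{equation}

Stage $k$ consists of segments numbered $b_k,\dots,b_{k+1}-1$. Segment $b$ executes one program by Lemma~\ref{lem:sim}, with $\delta=\delta_k$, $n=2^b$ and $\alpha^{(j)}_t=a_tk^{-j}$. The programs are selected as follows.
\begin{itemize}
\item At the start of the stage, draw $i_k$ uniformly from $\{1,\dots,k^2\}$. A \emph{contraction segment} executes $L_{k,i_k}$.
\item Perform $\nu_k$ \emph{rounds}. A round is one \emph{search segment}, which executes a freshly drawn uniform element of $\cW_k$, followed by $m_k$ contraction segments.
\item All remaining segments of the stage are contraction segments. We call them the \emph{closing segments}.
\end{itemize}

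In stage $k$ consecutive step-sizes have ratio $1/k$, and $|\eta_t|\le1+\delta_k$. Each segment contributes at least $k^{-N}/\delta_k\ge1$ to $\sum_t\alpha^{(N)}_t$. Segment $b$ has between $2^b$ and $b2^b$ steps, and contributes at most $b2^{-b}$ to $\sum_ta_t^2$. So \textbf{(A:3)} and the bounds on $\eta_t$ hold for every realization.

\subsubsection*{Analysis of the schedule}

Fix a problem satisfying \textbf{(A:1)}, \textbf{(A:2)}, \textbf{(S)} and \textbf{(R)}. Let $X_b$ be the iterate at the start of segment $b$, and let $P_b$ be the program of that segment.

\emph{Step 1: $h\in\cH^*_k$ for all large $k$.} Since $e^{-ck^{-N}}\le1-k^{-N-1}$ for large $k$, \textbf{(S)} gives $h\in\cH_k$. So $Z$ is nonempty and compact. Its points are isolated by \textbf{(R)}, and hence it is finite. The first two conditions in \eqref{Hstar} follow for large $k$ from \textbf{(R)} and \textbf{(A:1)}.

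For the third, use \textbf{(S)} to fix $\varepsilon$ and $n$ with $|\Psi^n_\varepsilon(x)|\le|x|/2+C$. By \textbf{(A:1)}, $|\Psi^n_\varepsilon(x)-x|\le C'|h(x)|$. Thus $\Delta(x)/|h(x)|$ is bounded for large $|x|$. It is bounded near $Z$ by \textbf{(R)}, and on the remaining compact set by continuity.

\emph{Step 2: three almost sure events.} For large $k$ the noise $\xi=D_{1/k}M$ satisfies the hypothesis of Lemma~\ref{lem:sim}. We apply that lemma conditionally at the start of each segment, which is a stopping time, and write $\Xi_b$ for its error variable. Note that $|f(x)|\le\Delta(x)$, and that $|x|\le\Delta(x)+\max_{z\in Z}|z|$. By the Borel--Cantelli lemma, the following hold almost surely for all large $b$ and $k$.
\begin{enumerate}
\item[(a)] $\Xi_b\le e_b(1+\Delta(X_b))$. Since $C_k\le b$, conditional Chebyshev bounds the failure probability by $O(b^{-3})$.
\item[(b)] The index $i_k$ satisfies the estimate of Lemma~\ref{lem:lock}(ii) at every zero. The failure probability is at most $d|Z|/k^2$.
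\item[(c)] Some search segment $b$ of stage $k$ has $\Delta(X_b)>10R_k$ or $\Delta(P_b(X_b))\le r_k/4$. By (D2), each round has this property with conditional probability at least $1/|\cW_k|$. So the failure probability is at most $k^{-2}$.
\end{enumerate}
The rest of the argument is pathwise and concerns only stages in which these statements hold. By (a) and $e_b\le\delta_k$,
\begin{equation}\label{err}
|X_{b+1}-P_b(X_b)|\le2\delta_k\Delta(X_b)+e_b .
\end{equation}
For a search segment and any $z\in Z$, this gives
\begin{equation}\label{srch}
|X_{b+1}-z|\le2G_k|X_b-z|+e_b .
\end{equation}
For a contraction segment it gives
\begin{align}
\Delta(X_{b+1})&\le\tfrac12\Delta(X_b)+R_k+1,\label{far}\\
|X_{b+1}-z|&\le\tfrac12|X_b-z|+e_b\qquad\text{if }z\in Z\text{ and }|X_b-z|\le r_k.\label{near}
\end{align}

\emph{Step 3: a search succeeds.} By \eqref{srch} and \eqref{far}, a round that starts at distance $\Delta$ from $Z$ ends at distance at most
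\[
2^{-m_k}(2G_k\Delta+1)+2(R_k+1)\le\tfrac14\Delta+5R_k\le\max\{\Delta,10R_k\}.
\]
A closing segment also ends at distance at most $\max\{\Delta,10R_k\}$. Since $R_k\uparrow\infty$, every round of every sufficiently late stage starts within $10R_k$ of $Z$. In such a stage, (c) and \eqref{err} show that some search segment ends within
\[
r_k/4+21R_k\delta_k\le r_k/2
\]
of a zero. Fix this stage $k$ and this zero $z$.

\emph{Step 4: the rest of that stage.} Suppose that a search segment ends within $r_k/2$ of $z$. By \eqref{near}, the following $m_k$ segments all end in that ball, and the last ends within $r_k/(16G_k)+2\delta_k$ of $z$. By \eqref{srch}, the next search segment ends within $r_k/8+5G_k\delta_k\le r_k/2$ of $z$. By induction, the closing segments begin within $r_k$ of $z$.

By \eqref{bk} there are at least $b_{k+1}/2$ closing segments, and \eqref{near} applies to each. Writing $b=b_{k+1}$, we obtain
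\begin{equation}\label{close}
|X_b-z|\le2^{-b/2}+\sum_{i<b}2^{-(b-1-i)}e_i\le2^{-b/2}+\frac{2e_b}{\sqrt2-1}\le6e_b .
\end{equation}

\emph{Step 5: all later stages.} Suppose that stage $l$ starts with $|X_{b_l}-z|\le6e_{b_l}$. Put
\[
U_b=\max\{6,\ |X_b-z|/e_b\},
\]
and note that $e_b/e_{b+1}\le\sqrt2$. By \eqref{srch}, a search segment multiplies $U_b$ by at most $4G_l$. By \eqref{near}, a contraction segment that starts within $r_l$ of $z$ does not increase it. Induction on $b$ and \eqref{bk} give, throughout the stage,
\begin{equation}\label{locked}
|X_b-z|\le6(4G_l)^{\nu_l}e_b\le be_b\le r_l .
\end{equation}
The last inequality justifies each use of \eqref{near} in the induction. It also shows that the closing segments begin within $r_l$ of $z$, so \eqref{close} holds at $b=b_{l+1}$. Thus \eqref{locked} holds for all large $b$, with the same $z$.

Finally, let $t$ be any time in segment $b$. By Lemma~\ref{lem:sim}, (a) and \eqref{locked},
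\[
|x_t-z|\le(1+b)|X_b-z|+\Xi_b=O(b^42^{-b/2}).
\]
The bounds on the segment lengths give $2^{b-1}\le t\le b2^{b+1}$. Hence $b=O(\log t)$ and $2^{-b}\le2b/t$, and \eqref{rate} follows. \hfill$\square$

\subsection{Showing Stability (Theorem~\ref{thm:stab})}

This is a constant-step counterpart of the stability theorem of \cite{DGB}. We use rescaling as in \cite{BM,LB,DGB}, and give a full proof because we need a bound that is uniform in $\varepsilon$.

By induction on $i$, the maps $h^{(i)}_\infty$, $\lambda^{(i)}_\infty$ and $\Lambda_i$ are Lipschitz and positively homogeneous. Indeed, homogeneity of $\Lambda_{i-1}$ gives that of the limit $h^{(i)}_\infty$, and uniqueness of the equilibrium gives that of $\lambda^{(i)}_\infty$.

\emph{Step 1: tracking.} Let $\varepsilon_n\to0$ and $s_n\to\infty$. Let $(x_{n,j})_{0\le j\le J_n}$ be an orbit of $\Psi_{\varepsilon_n}$ with $|x_{n,j}|\le s_n$, and put $\hat x_{n,j}=x_{n,j}/s_n$. We claim that, for each $i$ and each sequence $j_n\le J_n$,
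\begin{equation}\label{track}
\varepsilon_n^ij_n\to\infty\quad\Longrightarrow\quad\hat x_{n,j_n}-\Lambda_i\big(\hat x^{(>i)}_{n,j_n}\big)\to0 .
\end{equation}
For $i=0$ the difference is identically zero. Assume the claim for $i-1$, and let $\varepsilon_n^ij_n\to\infty$. Assign the time $\tau=\varepsilon_n^i(j-j_n)\le0$ to index $j\le j_n$, and interpolate linearly. The paths $\hat x^{(i)}$ are bounded and equi-Lipschitz. On bounded time intervals, the slower components vary by $O(\varepsilon_n)$. Along a subsequence they converge locally uniformly, to a path $u(\tau)$ and a constant $w$ respectively.

The induction hypothesis holds uniformly on bounded time intervals, as one sees by applying it to a worst index in the interval. Together with \textbf{(A:1)}, homogeneity and \textbf{(B.N.i)}, it gives there
\begin{equation}\label{drift}
s_n^{-1}h^{(i)}(x_{n,j})=h^{(i)}_\infty\big(\hat x^{(i)}_{n,j},\hat x^{(>i)}_{n,j}\big)+o(1).
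\end{equation}
Hence $u$ is a bounded solution of $\dot u=h^{(i)}_\infty(u,w)$ on $(-\infty,0]$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so $u(0)=\lambda^{(i)}_\infty(w)$. Therefore $\hat x_{n,j_n}\to\Lambda_{i-1}(u(0),w)=\Lambda_i(w)$. Every subsequence has a further subsequence with this property, which proves \eqref{track}.

\emph{Step 2: a uniform bound.} We claim that there is $C_0$ such that $|\Psi^j_\varepsilon(x)|\le C_0(1+|x|)$ for all $j$, all $x$ and all small $\varepsilon$. Otherwise there are $\varepsilon_n\to0$ and orbits whose norm first exceeds $n(1+|x_{n,0}|)$ at some index $J_n$. Put $s_n=|x_{n,J_n}|$. Then Step 1 applies, $\hat x_{n,0}\to0$, and $|\hat x_{n,J_n}|=1$.

Pass to a subsequence along which each $\varepsilon_n^iJ_n$ has a limit in $[0,\infty]$. Let $i\le N$ be the largest index for which this limit is infinite, or $i=0$ if there is none. If $i=N$, then \eqref{track} gives $\hat x_{n,J_n}\to0$, a contradiction.

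If $i<N$, then $\varepsilon_n^{i+1}J_n\to\tau_0<\infty$. The rescaled components beyond $i+1$ start at $o(1)$ and move by $o(1)$. If $\tau_0=0$, the same is true of component $i+1$. If $\tau_0>0$, view component $i+1$ in the time $\varepsilon_n^{i+1}j$. Along a subsequence it converges uniformly to a Lipschitz path $u$ on $[0,\tau_0]$ with $u(0)=0$. At times bounded away from zero we have $\varepsilon_n^ij\to\infty$, so \eqref{drift} holds with $i+1$ in place of $i$. Thus $\dot u=h^{(i+1)}_\infty(u,0)$, and $u\equiv0$ by uniqueness. In both cases $\hat x^{(>i)}_{n,J_n}\to0$. Now \eqref{track} and $\Lambda_i(0)=0$ give $\hat x_{n,J_n}\to0$, again a contradiction.

\emph{Step 3: contraction.} There are $T$ and $B$ such that, for small $\varepsilon$ and $J=\lceil T\varepsilon^{-N}\rceil$,
\[
|\Psi^J_\varepsilon(x)|\le|x|/2\qquad\text{whenever }|x|\ge B .
\]
If not, take counterexamples with $T=B=n$ and $\varepsilon_n<1/n$. By Step 2 we may apply \eqref{track} with $s_n=C_0(1+|x_{n,0}|)$ and $i=N$. This gives $|x_{n,J_n}|=o(|x_{n,0}|)$, a contradiction.

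So the norm of an orbit halves every $J$ steps until the orbit enters the ball of radius $B$. Using Step 2 between these times and after that entrance, we get
\[
|\Psi^j_\varepsilon(x)|\le C_0\big(1+B+2^{-\lfloor j/J\rfloor}|x|\big).
\]
Since $J\le(T+1)\varepsilon^{-N}$, this is \textbf{(S)}. \hfill$\square$

\subsection{Showing that Negative Momentum is Needed (Theorem~\ref{thm:neg})}

It suffices to treat $N=1$, since one can append decoupled components $h^{(j)}(x)=-x^{(j)}$. Identify $\R^2$ with $\mathbb C$ and put
\[
h(x)=e^{\mathrm i\pi\psi(|x|)}x,\qquad\psi(s)=\min\{1,\max\{0,s-1\}\}.
\]
This field is Lipschitz, equals $x$ for $|x|\le1$, and equals $-x$ for $|x|\ge2$. Its only zero is the origin, and \textbf{(B.1.1)} and \textbf{(R)} hold. Take $x_0\ne0$ and independent standard Gaussian noise, and condition on the schedule. If all $\alpha_t$ vanish, the iterate never moves.

For each $T$ with $\alpha_T>0$, let $\tilde x$ agree with $x$ up to time $T+1$ and then follow \eqref{rec} with the field $x\mapsto x$ and the same noise. Then $\tilde x_t$ is $\beta_tM_{T+1}$ plus a function of the other noise variables, where
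\[
\beta_T=0,\qquad\beta_{T+1}=\alpha_T,\qquad\beta_{t+1}=(1+\alpha_t)\big(\beta_t+\eta_t(\beta_t-\beta_{t-1})\big)\quad(t>T).
\]
By induction $\beta_t$ is nondecreasing. So, given the other noise variables, at most one value of $M_{T+1}$ makes $\tilde x_t\to0$. This event therefore has probability zero.

If $x_t\to0$, then $y_t\to0$, and $x=\tilde x$ for one of these countably many $T$. Indeed, take $T$ large if infinitely many steps are positive, and take the last positive step otherwise. \hfill$\square$

\section{Application to Reinforcement Learning Algorithms}\label{sec:app}

Consider a Markov decision process with finitely many states and actions, whose state chain is irreducible under the uniform policy. As in \cite{DGB}, each transition is sampled afresh from the stationary law of the policy in use.

\subsection{SARSA with Linear Function Approximation}

Let the discount factor be $\gamma\in[0,1)$ and let the rewards satisfy $|r(s,a)|\le1$. Let the feature matrix $\Phi$, with rows $\phi(s,a)^\top$ of norm at most one, have full column rank. Let $\pi_\theta$ be a family of policies, smooth in $\theta$, with $\pi_\theta(a|s)\ge p>0$. An example is the softmax of $\phi(s,a)^\top\theta$, at any temperature, mixed with the uniform policy.

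Write $P_\pi$ for the transition matrix on state--action pairs and $D_\pi$ for the diagonal matrix of its stationary law. The SARSA increment $\big(r(s,a)+\gamma\phi(s',a')^\top\theta-\phi(s,a)^\top\theta\big)\phi(s,a)$ has mean $A_\pi\theta+b_\pi$, where
\[
A_\pi=\Phi^\top D_\pi(\gamma P_\pi-I)\Phi,\qquad b_\pi=\Phi^\top D_\pi r .
\]
The matrix $P_\pi$ is nonexpansive in the $D_\pi$-weighted norm \cite{TVR}. By compactness of the set of policies bounded below by $p$, there is thus $c>0$ with
\[
\theta^\top A_\pi\theta\le-(1-\gamma)\theta^\top\Phi^\top D_\pi\Phi\theta\le-c|\theta|^2
\]
for all these policies. Every SARSA fixed point, meaning a solution of $A_{\pi_\theta}\theta+b_{\pi_\theta}=0$, has norm at most $1/c$.

Fix $B>1/c$ and let $\Pi$ be the projection onto the ball of radius $B$. At parameter $\theta$ we sample with the policy $\pi_{\Pi\theta}$, in the manner of Meyn's tamed Gibbs policies \cite{Meyn}. The iterates themselves are not projected.

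\begin{theorem}\label{thm:sarsa}
For Lebesgue-almost every reward function, the recursion \eqref{rec} with these increments and the schedule of Theorem~\ref{thm:main} for $N=1$ converges almost surely to a SARSA fixed point, at the rate \eqref{rate}.
\end{theorem}

\begin{proof}
The mean field is $h(\theta)=A_{\pi_{\Pi\theta}}\theta+b_{\pi_{\Pi\theta}}$. The matrices $A_\pi$ and $b_\pi$ are smooth in $\pi$, and the derivative of $\Pi$ has norm at most $B/|\theta|$ outside the ball. This gives \textbf{(A:1)}. Boundedness of the features and rewards gives \textbf{(A:2)}. The scaling limit is $h_\infty(\theta)=A_{\pi_{B\theta/|\theta|}}\theta$, with $h_\infty(0)=0$. It satisfies $\theta^\top h_\infty(\theta)\le-c|\theta|^2$, so \textbf{(B.1.1)} holds.

All zeros of $h$ have norm at most $1/c$, so they are exactly the SARSA fixed points. On the open ball of radius $B$, the field is smooth in $(\theta,r)$, and its derivative in $r$ is the surjective matrix $\Phi^\top D_{\pi_\theta}$. If $0$ is a regular value of a smooth family of maps, then it is a regular value of almost every member \cite[Chapter 2, \S3]{GP}. Hence \textbf{(R)} holds for almost every $r$, and Theorem~\ref{thm:main} applies.
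\end{proof}

\subsection{Constrained Actor--Critic}

We first treat an arbitrary smooth field on a box, using Robinson's normal map \cite{Robinson}.

\begin{theorem}\label{thm:box}
Let $\mathcal X\subset\R^d$ be a compact box with nonempty interior and let $\Pi$ be the projection onto it. Let $F$ be $C^2$ near $\mathcal X$, and suppose that it can be observed at points of $\mathcal X$ with martingale difference noise of bounded conditional variance. Put
\[
h(x)=F(\Pi x)+\Pi x-x .
\]
Assume \textbf{(R)}, which holds after adding almost any constant vector to $F$. Then, for any splitting into $N$ components and the schedule of Theorem~\ref{thm:main}, $\Pi x_t$ converges almost surely, at the rate \eqref{rate}, to a point $x_*$ such that $F(x_*)$ lies in the normal cone of $\mathcal X$ at $x_*$.
\end{theorem}

\begin{proof}
The field is Lipschitz and differs from $-x$ by a bounded map. So \textbf{(B.N.i)} holds with $h^{(i)}_\infty(u,w)=-u$. It is $C^2$ off finitely many hyperplanes, so \textbf{(R)} is generic as explained in Section~\ref{sec:ass}. At a zero $z$, the vector $F(\Pi z)=z-\Pi z$ lies in the normal cone at $\Pi z$.
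\end{proof}

Now consider minimizing an average cost $r$, subject to upper bounds $c_l$ on the stationary averages $\bar g_l(\omega)$ of costs $g_l$ under a softmax policy $\pi_\omega$. The algorithm of \cite{BL}, regularized as in \cite{DGB}, has a fast component $(J,\theta,Y)$, an actor $\omega$ and slow multipliers $\mu$. Given a transition $(s,a,s')$, put
\[
\ell=r(s,a)+\sum_l\mu_l\big(g_l(s,a)-c_l\big),\qquad\delta=\ell-J+\theta^\top\big(\phi(s')-\phi(s)\big).
\]
The increments of $J,\theta,Y_l,\omega,\mu_l$ are respectively
\[
\ell-J,\qquad\delta\phi(s),\qquad g_l(s,a)-Y_l,\qquad-\delta\nabla_\omega\log\pi_\omega(a|s)-\epsilon\omega,\qquad Y_l-c_l .
\]
Their mean $F$ is smooth. Choose a box in which $\mu_l\in[0,\mu_{\max}]$ and the interval for $Y_l$ contains the range of $g_l$ in its interior.

Under \textbf{(R)}, Theorem~\ref{thm:box} with $N=3$ gives almost sure convergence of all the variables. At the limit, the normal cone condition forces $Y_l=\bar g_l(\omega)$. For every $l$ with $\mu_l<\mu_{\max}$ it also gives
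\[
\bar g_l(\omega)\le c_l,\qquad\mu_l\big(\bar g_l(\omega)-c_l\big)=0 .
\]
The mean increments of the critic and the actor vanish in every coordinate that is interior to its interval. Thus the policy itself converges, and its limit is feasible unless a multiplier is at its cap. No convexity, accuracy of the critic or uniqueness of the actor's equilibrium is assumed. The limit need not be optimal.

\section{Conclusions}\label{sec:conc}

We have shown that, for mean fields with nondegenerate zeros, the conditions that keep an $N$-timescale recursion bounded are also enough to solve $h=0$ once a momentum term is allowed. One schedule does this for all such fields, with the optimal exponent in the asymptotic rate.

Several questions remain. Lemma~\ref{lem:sim} uses the look-ahead in \eqref{rec}, and we do not know whether the heavy-ball recursion of \cite{DGB} has the same power. We also do not know whether the schedule can be deterministic, or whether \textbf{(R)} can be dropped if one asks only for convergence to the zero set. The noise is used only in the last step of Lemma~\ref{lem:sim}, which suggests an extension to Markov noise. Finally, it would be useful to identify subclasses that admit explicit schedules with moderate transients.

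\begin{thebibliography}{99}\small

\bibitem{Bab} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM} 63, 2016.

\bibitem{Benaim} M. Bena\"im. A dynamical system approach to stochastic approximations. \emph{SIAM J. Control Optim.} 34, 1996.

\bibitem{Bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17, 1973.

\bibitem{BL} S. Bhatnagar and K. Lakshmanan. An online actor--critic algorithm with function approximation for constrained Markov decision processes. \emph{J. Optim. Theory Appl.} 153, 2012.

\bibitem{Borkar} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29, 1997.

\bibitem{BM} V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.} 38, 2000.

\bibitem{Browder} F. E. Browder. On a generalization of the Schauder fixed point theorem. \emph{Duke Math. J.} 26, 1959.

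\bibitem{DGB} R. Deb, S. Ganesh and S. Bhatnagar. Multi timescale stochastic approximation: stability and convergence. arXiv:2112.03515.

\bibitem{dFVR} D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. \emph{J. Optim. Theory Appl.} 105, 2000.

\bibitem{DBM} A. M. Devraj, A. Bu\v{s}i\'c and S. P. Meyn. Optimal matrix momentum stochastic approximation and applications to Q-learning. arXiv:1809.06277.

\bibitem{ENV} M. Eiermann, W. Niethammer and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. \emph{Numer. Math.} 47, 1985.

\bibitem{FY} D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics} 1, 2006.

\bibitem{GL} F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games Econom. Behav.} 60, 2007.

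\bibitem{Gidel} G. Gidel et al. Negative momentum for improved game dynamics. \emph{AISTATS}, 2019.

\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.

\bibitem{HWML} Y. Huang, Z. Wu, S. Ma and Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: theories and applications. arXiv:2410.13743.

\bibitem{LB} C. Lakshminarayanan and S. Bhatnagar. A stability criterion for two timescale stochastic approximation schemes. \emph{Automatica} 79, 2017.

\bibitem{MCLZ} V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

\bibitem{MMR} F. S. Melo, S. P. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.

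\bibitem{Meyn} S. Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans. Automat. Control} 69, 2024.

\bibitem{Pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.

\bibitem{Robinson} S. M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.} 17, 1992.

\bibitem{Rudin} W. Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.

\bibitem{Ruppert} D. Ruppert. A Newton--Raphson version of the multivariate Robbins--Monro procedure. \emph{Ann. Statist.} 13, 1985.

\bibitem{SA} H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

\bibitem{SWA} H. Shugart, S. Wang and J. M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145.

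\bibitem{TS} S. A. Toonsi and J. S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. arXiv:2304.04282.

\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.

\bibitem{ZD} S. Zeng and T. T. Doan. Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.

\bibitem{ZTL} S. Zhang, R. Tachet des Combes and R. Laroche. On the convergence of SARSA with linear function approximation. \emph{ICML}, 2023.

\end{thebibliography}
\end{document}
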